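\documentclass[twoside]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\XX}{\mathbb X}
\newcommand{\N}{\mathcal N}
\newcommand{\II}{\mathrm{II}}
\newcommand{\e}{\epsilon}

\title{Shallow nets for local manifold learning:\\ curvature and the price of localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard reason for using deep nets in manifold learning is that a network with one hidden layer cannot approximate locally. This obstruction was established on flat domains. We show that on a $d$ dimensional manifold in $\RR^D$ it is governed by the second fundamental form. Consider a point of a smooth hypersurface where the principal curvatures are non--zero and $\iota<d/2$ of them have the minority sign. To reproduce a small bump there, on a neighborhood $R$ times its size, one hidden layer needs \textbf{exactly $R^{\iota+o(1)}$ neurons}. The upper bound uses the logistic function. The lower bound allows arbitrary inner weights and a different, polynomially bounded activation function at each neuron. Both bounds have versions in every codimension. It follows that for a generic embedding with $D\ge d(d+5)/2$, one hidden layer attains the rates of non--linear wavelet approximation, up to logarithms, on all Besov classes that are compactly embedded in the error space. In contrast, on every closed non--convex hypersurface of dimension at least $3$, a second hidden layer improves the approximation exponent on suitable Besov classes by an arbitrarily large factor.
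\end{abstract}

\section{Introduction}

Many problems in machine learning amount to approximating a function whose inputs lie on a manifold $\XX$ of low dimension $d$ in a Euclidean space $\RR^D$. The target function is seldom equally smooth everywhere. One would like to spend resources only where it is rough, as free--knot splines and wavelets do \cite{devore}. For this, a method must be able to change its output in a small ball, cheaply, without disturbing it elsewhere.

A network with one hidden layer, or \emph{shallow net}, has the form
\begin{equation}\label{net}
\N(x)=\sum_{k=1}^n a_k\sigma(w_k\cdot x+b_k),\qquad x\in\RR^D.
\end{equation}
We call it \emph{logistic} if $\sigma(t)=(1+e^{-t})^{-1}$. If each neuron may choose its own activation function, we obtain a sum of ridge functions,
\begin{equation}\label{ridge}
\N(x)=\sum_{k=1}^n g_k(w_k\cdot x),
\end{equation}
where the $g_k$ are Borel functions. Every term is constant on hyperplanes, so what it does in a small ball it also does far away. Chui, Li, and Mhaskar \cite{clm94} proved that in two or more variables, one hidden layer with a bounded number of threshold neurons cannot localize, whereas two hidden layers can. They extended the obstruction to \eqref{ridge} in \cite{clm96}. Quantitative lower bounds on Euclidean domains follow from the work on radial functions of Oskolkov \cite{osk} and of Konovalov, Leviatan, and Maiorov \cite{klm}; see Wang \cite{wang} for recent results on critical Besov classes.

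On the strength of this obstruction, Chui and Mhaskar \cite{cm} proposed deep nets for local approximation on manifolds. Their first layer computes local coordinates from squared distances, and the later layers compute local basis functions. Depth is likewise used to localize in the constructions of Shaham, Cloninger, and Coifman \cite{scc} and of Schmidt-Hieber \cite{sh19}, and in the approximation of Besov functions by Suzuki \cite{suzuki} on cubes and by Liu, Chen, Zhao, and Liao \cite{liu} on manifolds.

However, the obstruction was proved for flat domains, and the sphere is a well known exception. There a ridge function is a zonal function, and so can be supported in a small cap; see \cite{mnw,ip} for approximation by such functions. This uses the global convexity of the sphere. On a general manifold, a hyperplane through a given point cuts the manifold again somewhere else. The question thus remains whether local manifold learning needs depth, and what it costs to do without it.

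Our purpose is to answer this question in terms of the curvature of $\XX$. The main points are as follows.
\begin{itemize}
\item We attach to each point an integer $\iota$ between $0$ and $d$, which is a Morse index of a height function in the non--degenerate case. A shallow logistic net can localize by a factor $R$ with $R^{\iota}$ neurons, up to logarithms. No global convexity is needed.
\item The exponent $\iota$ is \textbf{optimal} for hypersurfaces with non--zero principal curvatures and $\iota<d/2$, and for open sets of second fundamental forms in higher codimension. To our knowledge, this is the first determination of the cost of localization on a curved, non--convex manifold.
\item If $D\ge d(d+5)/2$, then $\iota\equiv0$ for a generic embedding, and \textbf{one hidden layer is as locally adaptive as wavelets}, up to logarithms. This includes the regime $d\ll D$ of manifold learning.
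\item On every closed non--convex hypersurface of dimension $d\ge3$, depth is necessary for these rates. A single additional feature, $|x|^2$, then suffices to restore them.
\end{itemize}

In Section~\ref{ideasect}, we explain the idea and state the exact order. Sections~\ref{uppersect} and~\ref{lowersect} contain the construction and the lower bound. In Section~\ref{extsect}, we apply them to function approximation and list the cases that we have not settled.

\section{Main ideas and results}

Throughout, $\XX$ is a smooth, compact, connected, $d$ dimensional sub--manifold of $\RR^D$ without boundary, equipped with its volume measure. Euclidean balls are denoted by $B(x,\rho)$. We write $A\lesssim A'$ if $A\le CA'$, and $A\sim A'$ if $A\lesssim A'\lesssim A$. The positive constants $c$, $C$ may depend on $\XX$ and on other fixed data, but not on the scales, the accuracy, or the network. The Fourier transform is $\hat g(\zeta)=\int g(y)e^{-i\zeta\cdot y}dy$.

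A \emph{Gevrey function} is a smooth $G$ with $|\partial^\beta G|\le C^{|\beta|+1}(\beta!)^2$. This class contains cut--off functions and partitions of unity. The Fourier transform of a compactly supported Gevrey function, and the Fourier coefficients of a periodic one, decay like $\exp(-c|\zeta|^{1/2})$. By a \emph{bump} we mean a real function $\psi$, supported in the closed unit ball of $\RR^d$, such that
\begin{equation}\label{bump}
|\hat\psi(\zeta)|\le C\exp(-c|\zeta|^{1/2}).
\end{equation}
Let $x_0\in\XX$, and let $P$ be the orthogonal projection onto the tangent space at $x_0$, which we identify with $\RR^d$. For a small fixed $r_0$ and for $h\ll r_0$, we put
\begin{equation}\label{psih}
\psi_h(x)=\psi\bigl(P(x-x_0)/h\bigr)\quad\mbox{on }\XX\cap B(x_0,r_0),\qquad \psi_h=0\quad\mbox{on the rest of }\XX.
\end{equation}

\subsection{Outline of the main idea}\label{ideasect}

Let $\II$ be the second fundamental form at $x_0$, a symmetric bilinear map from $\RR^d\times\RR^d$ to the normal space. For a normal vector $\nu$, the form $\nu\cdot\II$ is the Hessian at $x_0$ of the height function $x\mapsto\nu\cdot x$ on $\XX$. We define the \emph{index}
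\begin{equation}\label{index}
\iota(x_0)=d-\max_{\nu}\,(\mbox{number of positive eigenvalues of }\nu\cdot\II).
\end{equation}
For a hypersurface with $d_+$ positive and $d_-=d-d_+$ negative principal curvatures, $\iota=\min(d_+,d_-)$.

Our argument has three steps.
\begin{enumerate}
\item A ridge function of $\nu\cdot(x-x_0)/h^2$ confines $d-\iota$ of the variables to the scale $h$, once the other $\iota$ variables are so confined.
\item These $\iota$ variables are confined by a Fourier series, and the distant intersections of the hyperplane with $\XX$ are removed by another, very short one. Multiplication by these series is imitated by tilting $\nu$.
\item Conversely, integrate over a long piece of $\XX$ that follows directions in which $\II$ vanishes, against a weight that oscillates in one further direction. This detects the bump. If the piece is chosen at random, a given ridge function is almost annihilated with high probability.
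\end{enumerate}
For hypersurfaces, the outcome is the following.

\begin{theorem}\label{maintheo}
Let $D=d+1$. Suppose that the principal curvatures at $x_0$ are non--zero and that $\iota=\iota(x_0)<d/2$. Let $\psi\ge0$ be a bump with $\psi(0)>0$. Fix $1\le r\le2$, $B>0$, and a sufficiently small $\tau>0$. With $R=\rho/h$, let $n(h,\rho)$ be the least $n$ for which some network \eqref{ridge} with $|g_k|\le R^B$ satisfies
$$
\|\psi_h-\N\|_{L^r(\XX\cap B(x_0,\rho))}\le\tau\|\psi_h\|_{L^r(\XX)}.
$$
Then
\begin{equation}\label{exact}
n(h,\rho)=R^{\iota+o(1)}\qquad\mbox{as }R\to\infty\mbox{ with }\rho\le h^{2/3}.
\end{equation}
If $\XX$ is the graph of a quadratic form over its tangent space near $x_0$, then \eqref{exact} holds for all $\rho\le2\,{\rm diam}\,\XX$. Both statements remain true if only logistic nets are allowed.
\end{theorem}

\begin{rem}{\rm
Since $\XX$ contains $\XX\cap B(x_0,h^{2/3})$, the cost of a bump of radius $h$ on the \emph{entire} manifold lies between $h^{-\iota/3+o(1)}$ and $h^{-\iota+o(1)}$. In the quadratic case it equals the latter.}
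\end{rem}

\begin{example}{\rm
Let $1\le j<d/2$, and consider the tube
$$
\{(x',x'')\in\RR^{j+1}\times\RR^{d-j}:\ (|x'|-2)^2+|x''|^2=1\},
$$
which is diffeomorphic to $\mathbb S^j\times\mathbb S^{d-j}$. Its principal curvatures are $1$, with multiplicity $d-j$, and $(|x'|-2)/|x'|$, with multiplicity $j$. Localization by a factor $R$ therefore costs $R^{o(1)}$ neurons where $|x'|>2$, and $R^{j+o(1)}$ neurons where $|x'|<2$. The product embedding of $\mathbb S^j\times\mathbb S^{d-j}$ in $\RR^{d+2}$ lies on a sphere, and has $\iota\equiv0$.}
\end{example}

We deduce Theorem~\ref{maintheo} at the end of Section~\ref{lowersect} from two results that hold in any codimension.

\subsection{Local basis functions with one hidden layer}\label{uppersect}

\begin{theorem}\label{uppertheo}
Let $x_0\in\XX$ and let $\psi$ be a bump. There is $h_0>0$ with the following property. For $0<h\le h_0$, $\rho\ge h$, $0<\e<1/3$, and $L=\log(1/\e)$, there is a logistic net \eqref{net} with
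$$
n\lesssim(\rho/h)^{\iota(x_0)}L^{8d+9},\qquad\sum_k|a_k|\lesssim L^4,\qquad|w_k|+|b_k|\lesssim L^4h^{-2},
$$
such that $|\psi_h-\N|\le\e$ on $\XX\cap B(x_0,\rho)$.
\end{theorem}

\begin{rem}{\rm
If $\iota(x_0)=0$, the approximation holds on all of $\XX$ with a number of neurons independent of $h$. The point $x_0$ may lie deep inside the convex hull of $\XX$.}
\end{rem}

For the proof, fix a Gevrey function $G:\RR\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. We start with a univariate lemma, obtained by the familiar device of discretizing a convolution (cf.\ \cite{mm}).

\begin{lemma}\label{unilemma}
Let $T\ge1$, $0<\e<1/3$, $L_1=\log(T/\e)$. Suppose that $g$ is continuous and supported in $[-T,T]$, that $|g|\le1$, and that $\int_{|\mu|>1}|\hat g|\lesssim\e$. Then $g$ is uniformly within $O(\e)$ on $\RR$ of a sum $\sum a_j\sigma(t+b_j)$ with $O((T+L_1^2)L_1)$ terms, where $\sigma$ is logistic, $\sum|a_j|\lesssim T$, and $|b_j|\lesssim T+L_1^2$.
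\end{lemma}

\noindent\textsc{Proof.}
The function $\phi(t)=\sigma(t+1/2)-\sigma(t-1/2)$ has Fourier transform $2\pi\sin(\mu/2)/\sinh(\pi\mu)$. This decays exponentially, and is analytic and non--zero near $[-2,2]$. Define $v$ by $\hat v=\hat gG/\hat\phi$. Since $G/\hat\phi$ is a Gevrey function,
$$
|v(t)|\lesssim\exp\bigl(-c(|t|-T)_+^{1/2}\bigr),\qquad\|\hat v\|_1\lesssim T.
$$
By the Poisson summation formula,
$$
\delta\sum_{j\in\ZZ}v(j\delta)\phi(t-j\delta)=\frac1{2\pi}\sum_{l\in\ZZ}\int\hat v(\mu)\hat\phi(\mu+2\pi l/\delta)e^{i(\mu+2\pi l/\delta)t}d\mu .
$$
The term $l=0$ is $g(t)+O(\e)$, and the others add up to $O(Te^{-c/\delta})$. Take $\delta=1/(CL_1)$ and keep only the terms with $|j\delta|\le T+CL_1^2$.\qed

\noindent\textsc{Proof of Theorem~\ref{uppertheo}.}
Assume $x_0=0$ and write $\iota=\iota(0)$. Choose $\nu$ attaining the maximum in \eqref{index}. Choose coordinates $Px=(y',y'')\in\RR^{d-\iota}\times\RR^\iota$ so that $\nu\cdot\II$ is positive definite on $\{y''=0\}$. After decreasing $r_0$ and scaling $\nu$, Taylor's formula gives
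\begin{equation}\label{geom}
|Px|\sim|x|,\qquad|\nu\cdot x|\le|Px|^2/4,\qquad\nu\cdot x\ge c|y'|^2-C|y''|^2,\qquad x\in\XX\cap B(0,r_0).
\end{equation}
We will use nothing else about the linear map $P$ or the vector $\nu$.

By Whitney's projection argument, there is a linear map $\Lambda:\RR^D\to\RR^{2d+1}$ that is one--one on $\XX$. Hence there is a periodic Gevrey function $\chi$ on $\RR^{2d+1}$, equal to $1$ near $0$, such that
\begin{equation}\label{far}
\chi(\lambda\Lambda x)=0,\qquad x\in\XX,\quad|x|\ge r_0,\quad1/2\le\lambda\le3/2.
\end{equation}
Let $\beta$ be a Gevrey function with $\beta(s+\pi)=-\beta(s)$ and $\beta=1$ on $[-1,1]$. Then $\beta(s)=\sum_{k\ {\rm odd}}\beta_ke^{iks}$. What matters is that the frequency $0$ is absent.

Put $M=C_0L^2$ and $K=C_1M$. The large constants $C_0$, $C_1$, $C_2$ are chosen in this order. Let $\Psi$ be the periodization of $\psi$, with period $4C_2M$ in each of the first $d-\iota$ variables and period $4+4\|P\|\rho/h$ in each of the others. Define
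$$
W(x)=\Psi(Px/h)\chi(\Lambda x),\qquad x\in\RR^D.
$$
The Fourier coefficients of $\Psi$ are samples of $\hat\psi$, divided by the volume of a period cell. We truncate the series of $\Psi$ and of $\chi$ at frequencies of length $M$. In view of \eqref{bump}, this yields $W_M(x)=\sum_\xi c_\xi e^{i\xi\cdot x}$, with $O((\rho/h)^\iota M^{4d+1})$ terms, such that
$$
\sum|c_\xi|\lesssim1,\qquad|\xi|\lesssim M/h,\qquad\|W-W_M\|_\infty\le\e.
$$
With $s=\nu\cdot x/h^2$, we now set
\begin{equation}\label{Fdef}
F(x)=\sum_{k\ {\rm odd},\,|k|\le M}\ \sum_\xi\beta_kc_\xi\,G\Bigl(\frac{s+\xi\cdot x/k}{K}\Bigr)e^{ik(s+\xi\cdot x/k)}.
\end{equation}
Every term is a ridge function. Fourier inversion for $G$ gives
$$
F(x)=\sum_k\beta_k\,\frac K{2\pi}\int\hat G(K\mu)\,e^{i(k+\mu)s}\,W_M\bigl((1+\mu/k)x\bigr)d\mu .
$$
The range $|\mu|>1/2$ contributes $O(\e)$. Since $|k|\ge1$, we conclude that
\begin{equation}\label{dil}
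|F(x)|\lesssim\e\qquad\mbox{whenever }W(\lambda x)=0\mbox{ for all }\lambda\in[1/2,3/2].
\end{equation}

We claim that $|F-\psi_h|\lesssim\e$ on $\XX\cap B(0,\rho)$. For $|x|\ge r_0$, this follows from \eqref{far} and \eqref{dil}. For $|x|<r_0$, there are three cases, and $\psi_h(x)=0$ in the last two.
\begin{enumerate}
\item Let $|Px|\le2h$. Then $|s|\le1$ and $|\xi\cdot x|\lesssim M$, so all the factors $G$ in \eqref{Fdef} equal $1$ if $C_1$ is large. Also $\chi(\Lambda x)=1$ if $h_0$ is small. Thus $F(x)=\beta(s)W(x)+O(\e)=\psi_h(x)+O(\e)$.
\item Let $|y''|\le2h$ and $Y=|y'|/h>C_2M$. By \eqref{geom}, $s+\xi\cdot x/k\ge cY^2-C-CMY\ge2K$ if $C_2$ is large. Thus $F(x)=0$.
\item Otherwise, either $|y''|>2h$, or else $|Px|>2h$ and $|y'|\le C_2Mh$. Let $1/2\le\lambda\le3/2$. In the first case $\lambda y''/h$, and in the second case $\lambda Px/h$, lies in the central period cell but outside the unit ball. Hence $\Psi(\lambda Px/h)=0$, and \eqref{dil} applies.
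\end{enumerate}
This proves the claim.

Finally, apply Lemma~\ref{unilemma}, with $T=4MK\sim L^4$, to the functions $t\mapsto G(t/(2MK))e^{ikt/(2M)}$. Substitute $t=2M(s+\xi\cdot x/k)$, insert the result in \eqref{Fdef}, and take the real part. Since $\sum|\beta_kc_\xi|\lesssim1$, the added error is $O(\e)$. Each of the $O((\rho/h)^\iota M^{4d+2})$ terms uses $O(L^5)$ neurons, and the parameters obey the stated bounds. It remains to replace $\e$ by $c\e$.\qed

\subsection{The obstruction at a saddle}\label{lowersect}

A subspace $I$ of the tangent space at $x_0$ is \emph{asymptotic} if $\II$ vanishes on $I\times I$. It is \emph{regular} if $v\mapsto\II(v,\cdot)|_I$ maps the tangent space onto the space of all linear maps from $I$ to the normal space. For $m\ge1$, we call $x_0$ an \emph{$m$--saddle} if it has a regular asymptotic subspace of dimension $m$ and
\begin{equation}\label{dimcond}
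d>m(D-d+1).
\end{equation}

\begin{theorem}\label{lowertheo}
Let $x_0$ be an $m$--saddle and $1\le r\le2$. Let $\psi\ge0$ be a bounded Borel function, supported in the closed unit ball and bounded away from $0$ near the origin. There is $c>0$ such that for every $\e\in(0,1)$ and $B>0$, the following holds when $R=\rho/h$ is sufficiently large and $\rho\le h^{2/3}$. Every network \eqref{ridge} with
$$
n\le R^{m-\e},\qquad|g_k|\le R^B
$$
satisfies
$$
\|\psi_h-\N\|_{L^r(\XX\cap B(x_0,\rho))}\ge c\|\psi_h\|_{L^r(\XX)}.
$$
If $\XX$ is the graph of a quadratic map over its tangent space near $x_0$, then $\rho\le h^{2/3}$ may be replaced by $\rho\le\rho_0$, for a constant $\rho_0>0$.
\end{theorem}

\begin{rem}{\rm
Nothing is assumed about the weights $w_k$ or the smoothness of the $g_k$. For $r=1$ and $\psi$ the characteristic function of a ball, this is a quantitative counterpart on manifolds of the obstruction in \cite{clm94,clm96}.}
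\end{rem}

\begin{rem}{\rm
At an $m$--saddle, $\iota\ge m$. Whenever $D>d$ and \eqref{dimcond} holds, equality occurs for a non--empty open set of forms $\II$, and then Theorems~\ref{uppertheo} and~\ref{lowertheo} match. Indeed, take coordinates $u,v_1,\dots,v_{D-d}\in\RR^m$ and $z\in\RR^{d-m(D-d+1)}$. Let the components of $\II$ be the quadratic forms
$$
u\cdot v_1+\sum_{i\ge2}|v_i|^2+|z|^2,\qquad u\cdot v_2,\quad\dots,\quad u\cdot v_{D-d}.
$$
The $u$--space is regular and asymptotic, and the first form has $d-m$ positive eigenvalues. After a small perturbation, the count of eigenvalues is unchanged, and a regular asymptotic subspace persists by the implicit function theorem, as in the proof of Lemma~\ref{framelemma}.}
\end{rem}

On flat domains, one can exploit the fact that the Fourier transform of \eqref{ridge} lives on $n$ lines, as Eldan and Shamir do in \cite{es}. The restriction of a ridge function to $\XX$ has no such property. We use instead an integral transform over asymptotic subspaces, akin to the light ray transform \cite{losu}. The first step is to find enough of these subspaces. We write $Q=\II/2$, and $|S|$ for the Lebesgue measure of a set $S$.

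\begin{lemma}\label{framelemma}
At an $m$--saddle, there are a closed cube $U$ and linearly independent tangent vectors $e_0(t),\dots,e_m(t)$, continuous in $t\in U$, such that $e_1(t),\dots,e_m(t)$ span a regular subspace and
\begin{equation}\label{null}
Q(e_i(t),e_j(t))=0,\qquad0\le i\le m,\quad1\le j\le m.
\end{equation}
Moreover, with $\ell_\xi(t)=(\xi\cdot e_j(t))_{j=1}^m$, we have, uniformly in $\xi\in\RR^d$,
\begin{align}
\bigl|\{t:|\ell_\xi(t)|\le a,\ |\xi\cdot e_0(t)|\ge b\}\bigr|&\lesssim(a/b)^m,&&a,b>0,\label{suba}\\
\bigl|\{t:|\ell_\xi(t)|<\eta|\xi\cdot e_0(t)|\}\bigr|&\lesssim\eta^m\log(1/\eta),&&0<\eta<1/2.\label{subb}
\end{align}
\end{lemma}

\noindent\textsc{Proof.}
Let $V$ be the zero set of the map $(e_1,\dots,e_m)\mapsto(Q(e_i,e_j))_{i\le j}$. At a basis of a regular subspace, the values $Q(\dot e_i,e_j)$ can be prescribed freely by choosing the variations $\dot e_i$. So the map is a submersion there. Near a basis of the given subspace, $V$ is therefore the graph of an analytic, semialgebraic map over a cube $U$ in a coordinate subspace. This defines $e_1(t),\dots,e_m(t)$.

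If $U$ is small, regularity persists, and the space $\{v:Q(v,e_j(t))=0,\ 1\le j\le m\}$ has constant dimension $d-m(D-d)>m$. At the center of $U$, pick a vector in this space independent of $e_1,\dots,e_m$. Let $e_0(t)$ be its orthogonal projection onto the corresponding space at $t$. After shrinking $U$, the $m+1$ vectors are independent and analytic near $U$, and \eqref{null} holds.

By \eqref{null}, the variation $\dot e_j=e_0$, $\dot e_i=0$ $(i\ne j)$ is tangent to $V$. The derivative of $\ell_\xi$ along it is $\xi\cdot e_0$ times the $j$--th unit vector. These $m$ variations are bounded in the coordinates $t$. By the Cauchy--Binet formula, some $m\times m$ minor of the Jacobian matrix of $\ell_\xi$ is at least $c|\xi\cdot e_0|^m$ in modulus.

Split the set in \eqref{suba} according to this minor, and freeze the variables not involved in it. In the remaining $m$ variables, the number of non--degenerate solutions of $\ell_\xi=y$ is bounded independently of $\xi$, $y$, and the frozen variables. This is because the fibers of a semialgebraic family have boundedly many components \cite{bcr}. The area formula now bounds the measure of each section by $Ca^m/b^m$. This proves \eqref{suba}.

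The functions $f(t)=\xi\cdot e_0(t)$ form a finite dimensional space of analytic functions. If $f\equiv0$, the set in \eqref{subb} is empty. Otherwise, scale $\xi$ so that $\max_U|f|=1$. By compactness, there is $N\ge1$, independent of $f$, such that at each point some derivative of $f$ of order at most $N$ has modulus at least $c$. The sub--level set estimate of van der Corput type \cite{ccw} gives $|\{|f|\le\eta^{mN}\}|\lesssim\eta^m$. The rest of $U$ is covered by $O(\log(1/\eta))$ sets $\{b\le|f|\le2b\}$. Applying \eqref{suba} with $a=2\eta b$ on each of them proves \eqref{subb}.\qed

For $t\in U$, $v\in B(0,1)\subset\RR^d$, $u\in\RR^m$, and $z\in\RR$, we put
\begin{equation}\label{slice}
y(u,z)=v+\sum_{j=1}^mu_je_j(t)+ze_0(t).
\end{equation}
Fix a real Schwartz function $\theta$ on $\RR$ such that $\hat\theta$ vanishes near $0$, and $\theta(z)\ge1/2$ whenever $|y(u,z)|\le1$. A wide dilate of any such function with $\theta(0)=1$ has the latter property. All the moments of $\theta$ vanish. Our transform is
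$$
\mathcal Tf(t,v)=\int_\RR\int_{\RR^m}f(y(u,z))\,\theta(z)\,du\,dz.
$$

\begin{lemma}\label{boundlemma}
Let $1\le r\le2$ and $R\ge1$. If $f$ is supported in $B(0,R)$, then $\|\mathcal Tf\|_{L^r(U\times B(0,1))}\lesssim\|f\|_r$, uniformly in $R$.
\end{lemma}

\noindent\textsc{Proof.}
For each $y\in\RR^d$, the set of $u$ with $|y-\sum u_je_j|\le1$ has bounded measure. Hence, for $H\ge0$,
\begin{equation}\label{cover}
\int_{\RR^m}\int_{B(0,1)}H\Bigl(v+\sum u_je_j\Bigr)dv\,du\lesssim\int_{\RR^d}H.
\end{equation}
This gives the case $r=1$.

For $r=2$, let $\omega\in C_c^\infty(\RR^m)$ equal $1$ on a large ball, and define
$$
S_tf(y)=\iint f\Bigl(y+\sum u_je_j+ze_0\Bigr)\omega(u/R)\theta(z)\,du\,dz.
$$
This operator has the Fourier multiplier $R^m\hat\omega(-R\ell_\zeta(t))\hat\theta(-\zeta\cdot e_0(t))$, which vanishes unless $|\zeta\cdot e_0(t)|\ge c$. We apply \eqref{suba} with $a=2^k/R$, $k\ge0$, and use the rapid decay of $\hat\omega$. The squared modulus of the multiplier then has integral $O(R^m)$ over $U$, uniformly in $\zeta$. Hence $\int_U\|S_tf\|_2^2dt\lesssim R^m\|f\|_2^2$.

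In view of the support of $f$, we have $S_tf(v+\sum u_je_j)=\mathcal Tf(t,v)$ for all $|u|\le R$. So \eqref{cover} yields $R^m\int|\mathcal Tf(t,v)|^2dv\lesssim\|S_tf\|_2^2$. This proves the case $r=2$, and the Riesz--Thorin theorem gives the rest.\qed

Next, we write $\XX$ near $x_0=0$ as a graph over the tangent space, and rescale. Its points are then $(hy,\,h^2(Q(y,y)+E(y)))$, and Taylor's formula gives $|\partial^\beta E|\le C_\beta hR^{3-|\beta|}$ on $B(0,R)$. The condition $\rho\le h^{2/3}$ says that $hR^3\le1$. Therefore,
\begin{equation}\label{Ebound}
|\partial^\beta E(y)|\le C_\beta R^{-|\beta|},\qquad|y|\le R.
\end{equation}
In the quadratic case $E=0$, and \eqref{Ebound} is trivial. In these coordinates a ridge function has the form $g\circ\Phi$, where
\begin{equation}\label{phase}
\Phi(y)=\xi\cdot y+\alpha\cdot\bigl(Q(y,y)+E(y)\bigr),\qquad\xi\in\RR^d,\ \alpha\in\RR^{D-d}.
\end{equation}
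Let $\chi_R(y)=\chi_1(y/R)$, where $\chi_1\in C_c^\infty(B(0,1/2))$ equals $1$ near $0$.

\begin{lemma}\label{killlemma}
Let $0<\delta<1/3$ and $A>0$, and let $R$ be large. For each $\Phi$ of the form \eqref{phase}, there is a set $Z_\Phi\subset U\times B(0,1)$ with $|Z_\Phi|\lesssim R^{-m(1-3\delta)}\log R$, outside which
$$
|\mathcal T(\chi_R\,g\circ\Phi)(t,v)|\lesssim R^{-A}\sup|g|
$$
for every bounded Borel function $g$. The constants do not depend on $\Phi$.
\end{lemma}

\noindent\textsc{Proof.}
Define $\xi_v\in\RR^d$ by $\xi_v\cdot y=\xi\cdot y+2\alpha\cdot Q(v,y)$, and put $\ell=\ell_{\xi_v}(t)$. By \eqref{null}, on the slice \eqref{slice},
\begin{equation}\label{onslice}
\Phi=\mbox{const}+\ell\cdot u+(\xi_v\cdot e_0)z+\alpha\cdot Q(e_0,e_0)z^2+\alpha\cdot E(y(u,z)).
\end{equation}
With $\eta=R^{3\delta-1}$, we define
$$
Z_\Phi=\bigl\{(t,v):|\ell|<\eta\max(|\alpha|,|\xi_v\cdot e_0|)\bigr\}.
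$$
For fixed $t$, the map $v\mapsto\ell$ is affine. By regularity, its linear part maps the unit ball onto a set containing a ball of radius $c|\alpha|$ about $0$. Hence $|\ell|<\eta|\alpha|$ on a set of $v$ of measure $O(\eta^m)$. For fixed $v$, the set of $t$ with $|\ell|<\eta|\xi_v\cdot e_0|$ is controlled by \eqref{subb}. This proves the bound on $|Z_\Phi|$.

Now let $(t,v)\notin Z_\Phi$. If $\ell\ne0$, we multiply $\Phi$ by a constant, changing $g$ accordingly, so that $|\ell|=\eta$. Then $|\alpha|\le1$ and $|\xi_v\cdot e_0|\le1$. If $\ell=0$, both of these quantities vanish. We estimate
$$
J(\lambda)=\iint e^{i\lambda\Phi(y(u,z))}\chi_R(y(u,z))\,\theta(z)\,du\,dz,\qquad\lambda\in\RR,
$$
in which $|u|+|z|\lesssim R$. Below, $N$ is an arbitrary positive integer.

Let $|\lambda|\le R^{-2\delta}$, and fix $u$. By \eqref{Ebound} and \eqref{onslice}, the $N$--th derivative of $e^{i\lambda\Phi}\chi_R$ with respect to $z$ is $O(R^{-\delta N}(1+|z|)^N)$. The Taylor polynomial at $z=0$ is annihilated by $\theta$. Therefore,
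$$
|J(\lambda)|\lesssim R^{m-\delta N}.
$$
If $\ell=0$, then $\Phi$ is constant on the slice, and this estimate for $J(0)$ completes the proof.

Let $\ell\ne0$ and $|\lambda|>R^{-2\delta}$. Fix $z$, and substitute $u=Ru'$. Up to a constant, the phase is
$$
\lambda R^{3\delta}\bigl((\ell/|\ell|)\cdot u'+R^{-3\delta}\alpha\cdot E\bigr).
$$
All derivatives of $\alpha\cdot E$ and of $\chi_R$ with respect to $u'$ are bounded. Integration by parts in the direction of $\ell$ thus gives
$$
|J(\lambda)|\lesssim R^m(|\lambda|R^{3\delta})^{-N}.
$$

For large $N$, the two estimates imply $\|J\|_{L^1(\RR)}\lesssim R^{-A-2}$. So the image under $\Phi$ of the signed measure $\chi_R\theta\,du\,dz$ has a density bounded by $CR^{-A-2}$. By \eqref{onslice}, this density is supported in an interval of length $O(R^2)$. Integrating $g$ against it proves the lemma.\qed

\noindent\textsc{Proof of Theorem~\ref{lowertheo}.}
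In the rescaled coordinates, $\psi_h$ becomes $\psi$, and $\chi_R\psi=\psi$ for large $R$. By the choice of $\theta$ and the assumptions on $\psi$, there is $c_1\in(0,1)$ such that $\mathcal T\psi\ge c_1$ on $U\times B(0,c_1)$.

Apply Lemma~\ref{killlemma} to each term of $\N$, with $\delta=\e/(6m)$ and $A=m+B+1$. The exceptional sets have total measure $O(R^{-\e/2}\log R)$, and $|\mathcal T(\chi_R\N)|\lesssim1/R$ outside them. For large $R$, it follows that $\mathcal T(\chi_R(\psi-\N))\ge c_1/2$ on at least half of $U\times B(0,c_1)$. Lemma~\ref{boundlemma} then gives $\|\psi-\N\|_{L^r(B(0,R/2))}\ge c$, with $c$ independent of $\e$ and $B$.

Since $\rho$ is small, the part of the graph with $|y|\le R/2$ lies in $B(x_0,\rho)$. Its volume element is comparable to $h^ddy$, and $\|\psi_h\|_r\sim h^{d/r}$. This completes the proof.\qed

\noindent\textsc{Proof of Theorem~\ref{maintheo}.}
Theorem~\ref{uppertheo}, with $\e=c\tau R^{-d}$, gives an admissible logistic net with $O(R^\iota(\log R)^{8d+9})$ neurons. If $\iota=0$, there is nothing more to prove. If $\iota\ge1$, the non--degenerate form $\II$ vanishes on a subspace of dimension $\iota$. This subspace is regular by non--degeneracy, and \eqref{dimcond} reads $d>2\iota$. So $x_0$ is an $\iota$--saddle, and Theorem~\ref{lowertheo} gives the lower bound. In the quadratic case, we apply it with $\min(\rho,\rho_0)\sim\rho$ in place of $\rho$.\qed

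\section{Extensions}\label{extsect}

We now pass from a single bump to functions of non--uniform smoothness. The Besov space $B^s_{p,\infty}(\XX)$ is defined, as usual, by charts and a partition of unity. We measure errors in $L^r(\XX)$, where $1\le r\le\infty$ and $0<p\le r$, and assume the condition for compact embedding,
\begin{equation}\label{gap}
\gamma:=s-d(1/p-1/r)>0.
\end{equation}
(For $p>r$, the space is contained in $B^s_{r,\infty}(\XX)$.) Adaptive $n$--term wavelet approximation attains the order $n^{-s/d}$ on these classes, however small $\gamma$ may be \cite{devore}.

\subsection{When one hidden layer suffices}

\begin{theorem}\label{adapttheo}
{\rm(a)} Suppose that $\iota\equiv0$ on $\XX$. For every $f$ in the unit ball of $B^s_{p,\infty}(\XX)$ and every $n\ge2$, there is a logistic net \eqref{net} with $O(n(\log n)^{8d+10})$ neurons, and all parameters bounded by $n^C$, such that
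$$
\|f-\N\|_{L^r(\XX)}\lesssim n^{-s/d}.
$$
{\rm(b)} If $D\ge d(d+5)/2$, then $\iota\equiv0$ for an open and dense set of smooth embeddings in $\RR^D$ of any given compact $d$ dimensional manifold.
\end{theorem}

\begin{rem}\label{liftrem}{\rm
For \emph{every} $\XX$, the lifted manifold $\{(x,|x|^2):x\in\XX\}$ has $\iota\equiv0$. Indeed, the height function $|x|^2-2x_0\cdot x$ has a non--degenerate minimum at $x_0$. The coordinates of the lift are affine combinations of $4D$ rectified quadratic units $t_+^2$. With this first layer in place, Theorem~\ref{adapttheo}(a) holds on every manifold. This identifies what a layer of squared distances, as in \cite{cm}, contributes: it makes the index vanish.}
\end{rem}

\noindent\textsc{Proof of Theorem~\ref{adapttheo}.}
(a) By a partition of unity, we may assume that $f$ is supported in a fixed compact part of a patch on which a linear map $P:\RR^D\to\RR^d$ is a bi--Lipschitz chart. We regard $f$ as a function on $\RR^d$. Let $\kappa$ be a Gevrey function, compactly supported in the image of the patch, with $\kappa f=f$.

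By compactness, every $x_0\in\XX$ has a unit normal $\nu$ for which the eigenvalues of $\nu\cdot\II$ exceed a fixed $c>0$. So \eqref{geom} holds for this $P$, with $\iota=0$, uniformly for base points $x_0$ lying over a neighborhood of the support of $\kappa$. The function $\chi$ in \eqref{far} can be chosen independently of $x_0$. Hence Theorem~\ref{uppertheo} holds with uniform constants at these points, with this $P$ in \eqref{psih}.

We use a decomposition in the manner of Frazier and Jawerth \cite{fj}. For a large fixed $j_0$, write $f=\sum_{j\ge j_0}f_j$, where $\hat f_j$ is supported in $B(0,2^{j+1})$ and $\|f_j\|_p\lesssim2^{-js}$. Nikolskii's inequality gives $\|f_j\|_r\lesssim2^{-j\gamma}$. Let $\vartheta$ be a Gevrey function, supported in $[-1,1]^d$, whose integer translates add up to $1$. Then
$$
f=\sum_{j\ge j_0}\sum_{k\in\ZZ^d}f_{j,k},\qquad f_{j,k}(y)=\kappa(y)\vartheta(2^jy-k)f_j(y),
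$$
and $O(2^{jd})$ terms at level $j$ are non--zero.

By the sampling theorem, $f_j(2^{-j}y)=\sum_lf_j(2^{-j}l)\phi(y-l)$ for a fixed $\phi$ with $\hat\phi\in C_c^\infty$. For any $N$, we have $|\partial^\beta\phi(y)|\le C_N^{|\beta|+1}(1+|y|)^{-N}$. Choose $N>d/\min(p,1)$, and put
$$
\lambda_{j,k}=\sum_l|f_j(2^{-j}l)|(1+|k-l|)^{-N}.
$$
By the Leibniz rule, $f_{j,k}(2^{-j}(\cdot+k))$ is $\lambda_{j,k}$ times a Gevrey function with uniform constants. Thus $f_{j,k}$ is $\lambda_{j,k}$ times a function \eqref{psih} with $h=\sqrt d\,2^{-j}$, and the constants in \eqref{bump} are uniform. The Plancherel--P\'olya inequality gives
$$
\|(\lambda_{j,k})_k\|_{\ell^p}\lesssim2^{jd/p}\|f_j\|_p\lesssim2^{j(d/p-s)}.
$$

Choose $J\sim\log n$ with $2^{-J\gamma}\le n^{-s/d}$, and discard the levels $j>J$. This causes an error $O(n^{-s/d})$. Keep all the terms with $2^{jd}\le n$. At each remaining level, keep the $n$ non--zero terms with the largest $\lambda_{j,k}$. The supports at one level have bounded overlap, so the error at that level is at most
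$$
C2^{-jd/r}n^{1/r-1/p}\|(\lambda_{j,k})_k\|_{\ell^p}\lesssim n^{1/r-1/p}2^{-j\gamma}.
$$
The sum of these errors over $2^{jd}>n$ is $O(n^{-s/d})$.

We have kept $O(n\log n)$ terms, each with $\lambda_{j,k}+1/h\le n^C$. Approximate each of them on all of $\XX$ by Theorem~\ref{uppertheo}, with $\e=n^{-C'}$ for a large $C'$, and add the networks. This proves (a).

(b) An embedding is called \emph{free} if its $q=d(d+3)/2$ partial derivatives of orders one and two are linearly independent at every point. The $D\times q$ matrices of rank less than $q$ form a stratified set of codimension $D-q+1>d$. By Thom's transversality theorem, free embeddings are open and dense; this is classical \cite{gr}. For a free embedding $x$, at each point we can solve the equations $\nu\cdot\partial_ix=0$, $\nu\cdot\partial_i\partial_jx=\delta_{ij}$. Then $\nu$ is normal and $\nu\cdot\II$ is positive definite.\qed

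\subsection{When depth is necessary}

\begin{theorem}\label{depththeo}
{\rm(a)} Suppose that $\XX$ has an $m$--saddle and that $1\le r\le2$. For all $B,\e>0$ and all large $n$, there is $f$ in the unit ball of $B^s_{p,\infty}(\XX)$ such that
$$
\|f-\N\|_{L^r(\XX)}\ge n^{-3\gamma/m-\e}
$$
for every network \eqref{ridge} with $n$ terms and $|g_k|\le n^B$.\\
{\rm(b)} Let $D=d+1$ and $d\ge3$. If $\XX$ does not bound a convex body, then it has a $1$--saddle. If $H_m(\XX;\ZZ/2)\ne0$ and $1\le m<d/2$, then it has an $m$--saddle.
\end{theorem}

\begin{rem}{\rm
By Remark~\ref{liftrem}, two hidden layers attain $n^{-s/d}$ on the same class, up to logarithms. For fixed $s$ and $r$, we may choose $p$ to make $\gamma$ as small as we please. The ratio of the two exponents is then arbitrarily large. In particular, this happens on every closed hypersurface of dimension at least $3$ that is not homeomorphic to a sphere, however it is embedded in $\RR^{d+1}$.}
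\end{rem}

\noindent\textsc{Proof of Theorem~\ref{depththeo}.}
(a) For a small $\e'>0$, put $R=n^{1/(m-\e')}$, $h=R^{-3}$, and $\rho=h^{2/3}$. Let $\psi\ge0$ be a bump with $\psi(0)>0$, placed at the saddle. Since $s>d(1/p-1)_+$, scaling shows that $f=ch^{s-d/p}\psi_h$ lies in the unit ball of $B^s_{p,\infty}(\XX)$. Theorem~\ref{lowertheo} bounds the error below by $ch^\gamma=cn^{-3\gamma/(m-\e')}$.

(b) Almost every height function on $\XX$ is a Morse function. By the theorem of Chern and Lashof \cite{cl}, if almost all of them have exactly two critical points, then $\XX$ bounds a convex body. On a connected manifold, a Morse function without critical points of index $1$ or $d-1$ has just one local minimum and one local maximum. So if $\XX$ is not convex, some height function has a non--degenerate critical point that is not a local extremum. There $\II$ is non--degenerate and indefinite. Since $d>2$, this point is a $1$--saddle.

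If $H_m(\XX;\ZZ/2)\ne0$, the Morse inequalities provide a non--degenerate critical point of index $m$. As in the proof of Theorem~\ref{maintheo}, it is an $m$--saddle.\qed

\subsection{Remaining cases}

Our lower bound requires an $m$--saddle. It does not cover saddle points of surfaces, degenerate points of convex hypersurfaces, or points in higher codimension where $\iota>0$ but there is no asymptotic direction. For a hypersurface with non--zero principal curvatures and $\iota=d/2$, it gives only the exponent $\iota-1$. We do not know whether the restriction $\rho\le h^{2/3}$ in Theorem~\ref{maintheo} can be removed beyond the quadratic case, or whether the exponent changes if the $g_k$ may be super--polynomially large. Finally, the constants in Theorem~\ref{adapttheo} depend on how definite the curvature is, and we have not tried to optimize the powers of the logarithm.

\end{document}
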